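\documentclass[11pt]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\df}{\dim_{\operatorname{fun}}}
\DeclareMathOperator{\Bin}{Bin}

\title{A Universal Width Threshold for Stably Unactivated Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Beyond the first layer of a ReLU network, a neuron whose incoming weights and bias are all negative is never active. We find the width at which this stops being the only way for a neuron to be dead at initialization. Let $n_0$ be the input dimension, let $n_1$ be the width of the first hidden layer, and let $p$ be the probability, given that layer, that a neuron in the second layer is stably unactivated. We prove that, with high probability, $p$ equals $2^{-n_1-1}$ if $n_1\le(2-\eps)n_0$, and $p$ is exponentially larger than $2^{-n_1-1}$ if $n_1\ge(2+\eps)n_0$. This holds uniformly over all continuous symmetric distributions of the weights, with no assumption on moments or densities. When $n_1\le n_0$, the third layer has a threshold of the same kind at $n_2=n_1$. Below the first threshold we obtain the distribution of the functional dimension of networks with two hidden layers. For Gaussian weights we show that widening the first layer can increase $p$ exponentially. The main tool is a quantitative form of Wendel's theorem for random zonotopes.
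\end{abstract}

\maketitle

\section{Introduction and Main Results}\label{sec:intro}

A fully-connected ReLU network with architecture $(n_0,n_1,\ldots,n_L)$ assigns to each parameter $\theta\in\R^D$ a function $F^\theta:\R^{n_0}\to\R^{n_L}$. The \emph{functional dimension} $\df(\theta)$ of Grigsby, Lindsey, Meyerhoff and Wu \cite{GLMW} counts the independent ways in which small changes of $\theta$ can change this function. It satisfies
\begin{equation}\label{eqn:upper}
\df(\theta)\le n_L+\sum_{i=1}^L n_in_{i-1}.
\end{equation}
Every architecture of width at least two has parameters that attain this bound \cite{GM}, but a randomly chosen parameter need not attain it \cite{GLR}. In particular, equality fails if the network has a \emph{stably unactivated} neuron, one whose output is zero on every input for all parameters near $\theta$ \cite[Theorem 7.3]{GLMW}.

There is one obvious source of such neurons. The outputs of a hidden layer $\ell$ are nonnegative, so a neuron in layer $\ell+1$ is stably unactivated if its $n_\ell$ weights and its bias are all negative. For symmetrically distributed weights this has probability $2^{-n_\ell-1}$. Brownlowe, Cornwell, Montes, Quijano, Stulman and Zhang \cite{BCM} point out that much larger frequencies are seen in experiments, and they began the study of the true probability as a step toward the distribution of $\df(\theta)$. They proved that in the second layer it equals $2^{-n_1-1}$ if $n_1\le n_0$, and $2^{-n_1-1}+4^{-n_1}$ if $n_1=n_0+1$. Remarkably, neither answer depends on the distribution. For fixed $n_0$ and large $n_1$ they conjectured a lower bound of order $4^{-n_0}$, which would require other sign patterns to take over at some width.

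In this article we locate that width and show that it, too, is independent of the distribution. By a \emph{symmetric initialization} we mean that all weights and biases are independent, and that those in layer $\ell$ have a common law $\mu_\ell$ which has no atoms and is symmetric about $0$. The laws may depend on the architecture. For a hidden layer $\ell+1\ge2$, put
\[
p_\ell=\P\big(\text{a given neuron in layer $\ell+1$ is stably unactivated}\ \big|\ \text{layers }1,\ldots,\ell\big).
\]
This is the quantity seen in a single network: given the first $\ell$ layers, the number of stably unactivated neurons in the next one has law $\Bin(n_{\ell+1},p_\ell)$. Always $p_\ell\ge2^{-n_\ell-1}$, and the probability computed in \cite{BCM} is $\E p_1$.

In the next three theorems $\eps\in(0,1)$ is arbitrary, and $c>0$ and $n_*$ are constants that depend only on $\eps$. The statements hold for every symmetric initialization.

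\begin{theorem}\label{thm:main}
Let $n_0\ge n_*$.
\begin{itemize}
\item[(a)] If $n_1\le(2-\eps)n_0$, then with probability at least $1-e^{-cn_0}$,
\[p_1=2^{-n_1-1}.\]
\item[(b)] If $n_1\ge(2+\eps)n_0$, then with probability at least $1-e^{-cn_1}$,
\[p_1\ge2^{-(1-c)n_1}.\]
\end{itemize}
\end{theorem}

Thus, for a typical first layer below the threshold, a stably unactivated neuron has no positive weight. Above the threshold almost all such neurons have a positive fraction of positive weights, because the sign patterns with few positive entries are too rare to account for (b). As $n_1$ approaches $2n_0$ from below, the value in (a) becomes $4^{-n_0+o(n_0)}$, the scale of the conjecture in \cite{BCM}.

A later layer receives only nonnegative inputs, and this halves the threshold.

\begin{theorem}\label{thm:deep}
Let $\ell\ge2$ and $n_{\ell-1}\ge n_*$.
\begin{itemize}
\item[(a)] Suppose that $n_1\le n_0$ and that $n_k\le(\frac12-\eps)n_{k-1}$ for $2\le k<\ell$. If $n_\ell\le(1-\eps)n_{\ell-1}$, then $p_\ell=2^{-n_\ell-1}$ with probability at least $1-e^{-cn_{\ell-1}}$.
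\item[(b)] Let the earlier widths be arbitrary. If $n_\ell\ge(1+\eps)n_{\ell-1}$, then $p_\ell\ge2^{-(1-c)n_\ell}$ with probability at least $1-e^{-cn_\ell}$.
\end{itemize}
\end{theorem}

For $\ell=2$ the condition on $n_k$ is empty. So whenever $n_1\le n_0$, the third layer has a sharp threshold at $n_2=n_1$.

Below the threshold we can also describe the functional dimension itself.

\begin{theorem}\label{thm:fundim}
Consider the architecture $(n_0,n_1,n_2,n_3)$ with $n_0\ge n_*$ and $2\le n_1\le(2-\eps)n_0$, where $n_2$ and $n_3$ are arbitrary. Let $q_-$ and $q_+$ be the numbers of neurons in the second layer whose weights and bias are all negative and all positive, respectively. Put $\rho=\min\{q_+,n_1,n_3\}$. With probability at least $1-e^{-cn_0}-\big((n_1+1)2^{-n_1}\big)^{n_2}$,
\begin{equation}\label{eqn:fundim}
\df(\theta)=n_3+n_0n_1+(n_2-q_--q_+)(n_1+n_3)+\rho\,(n_1+n_3-\rho).
\end{equation}
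\end{theorem}

The counts $q_-$ and $q_+$ are multinomial, with $n_2$ trials and probability $2^{-n_1-1}$ each. Hence (\ref{eqn:fundim}) gives the law of $\df(\theta)$, up to an exponentially small error in total variation, and this law is the same for all symmetric initializations. The constant $2$ cannot be increased (Remark \ref{rem:sharp}).

It is argued in \cite[\S6.2]{BCM} that the mean $\E p_1$ decreases with the width. The typical value of $p_1$ does not.

\begin{theorem}\label{thm:nonmonotone}
Let $\mu_1$ and $\mu_2$ be centered Gaussian laws, as in the He-normal initialization \cite{He}. There is an absolute constant $C_0$ such that, with probability tending to $1$ as $n_0\to\infty$,
\[
p_1\le3.8^{-n_0}\quad\text{if }n_1=\lfloor1.95\,n_0\rfloor,
\qquad\qquad
p_1\ge3.6^{-n_0}\quad\text{if }n_1\ge C_0n_0.
\]
\end{theorem}

The number $2$ comes from the theorem of Wendel \cite{Wendel} and Cover \cite{Cover}: about $2d$ symmetric random vectors are needed to positively span $\R^d$. Parts (a) above follow from that theorem by the kind of face count that Donoho and Tanner used for projected orthants \cite{DT}. The main work is in parts (b). Wendel's theorem says that a vector is \emph{some} nonnegative combination of the others. We need the coefficients to be at most $1$, and we need this for all subset sums of linearly many vectors at once. For Gaussian vectors, estimates of this kind come from Gordon's comparison theorem \cite{Gordon}. Nothing similar is available for a general law, which may be heavy-tailed or arbitrarily close to degenerate. The sparsification theorem of Reis and Rothvoss \cite{ReisRothvoss} applies to arbitrary zonotopes, but it requires a large constant times $d$ generators and does not locate a threshold. Our key result, Lemma \ref{lem:key}, shows that $(2+\eps)d$ generators suffice. Its proof combines an encoding of coorientations, in the spirit of sample compression \cite{FW}, with Pajor's shattering lemma \cite{Pajor}.

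Other work on dead neurons, such as \cite{Lu,RisterRubin}, concerns the death of whole layers in deep networks. The dimension count behind (\ref{eqn:fundim}) is closely related to work of Gegenfurtner, Grillo and Mont\'ufar \cite{GGM}. They describe the fibers of a hidden layer whose domain is a full orthant, which is our situation when $n_1\le n_0$.

Section \ref{sec:prelim} fixes notation and states the results that we quote. Section \ref{sec:lemmas} contains two lemmas on random hyperplanes. Theorems \ref{thm:main}--\ref{thm:fundim} are proved in Section \ref{sec:proof-main}, assuming Lemma \ref{lem:key}, which is proved in Section \ref{sec:key}. In Section \ref{sec:other} we prove Theorem \ref{thm:nonmonotone} and compare $p_1$ with its mean.

\section{Notation and Background}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$ and $\binom{m}{\le d}=\sum_{i\le d}\binom mi$. The function $\sigma(t)=\max\{t,0\}$ is applied to vectors coordinatewise. Put $\pi(m,d)=\P(\Bin(m,\frac12)\ge d)$ and $\mathrm h(\gamma)=-\gamma\ln\gamma-(1-\gamma)\ln(1-\gamma)$. We use the standard bounds
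\begin{equation}\label{eqn:binomial}
\pi(m,\tfrac m2+t)\le e^{-2t^2/m}\quad(t\ge0),
\qquad
\binom{n}{\le\gamma n}\le e^{n\mathrm h(\gamma)}\quad(\gamma\le\tfrac12).
\end{equation}

\subsection{Hyperplane arrangements}
An arrangement of $m\ge d$ affine hyperplanes in $\R^d$ is \emph{generic} if any $d$ of them meet in exactly one point and no $d+1$ of them meet. It then has $\binom m{\le d}$ regions \cite{Zaslavsky}. The corresponding count for hyperplanes through the origin is the following.

\begin{lem}[\cite{Wendel,Cover}]\label{lem:wendel}
Let $u_1,\ldots,u_m\in\R^d$, and suppose that any $\min\{m,d\}$ of them are linearly independent. For $\delta$ uniform in $\{\pm1\}^m$, the probability that no $x$ satisfies $\delta_ju_j\cdot x<0$ for all $j$ is $\pi(m-1,d)$.
\end{lem}

\subsection{Zonotopes and families of sets}
We treat two cases together. The first will be used for the first layer, and the second for later layers.
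\begin{itemize}
\item The \emph{free case}: $X=\R^d$, $C=\{0\}$ and $\omega=0$.
\item The \emph{orthant case}: $X=\R^d_{\ge0}$, $C=-\R^d_{\ge0}$ and $\omega=d$.
\end{itemize}
Given $v_1,\ldots,v_n\in\R^d$ and $I\subset[n]$, define
\[
Z_I=\Big\{\sum_{j\in I}t_jv_j\ \Big|\ 0\le t_j\le1\Big\},\qquad K_I=Z_I+C.
\]
Both sets are closed and convex, contain the origin, and increase with $I$. The zonotope $Z_I$ is the convex hull of the sums $\sum_{j\in A}v_j$ with $A\subset I$.

\begin{defn}
A set $N\subset[n]$ is \textbf{dominated} if
\[
\sum_{j\in N}\sigma(v_j\cdot x)\le\sum_{j\notin N}\sigma(v_j\cdot x)\qquad\text{for all }x\in X.
\]
A set $T\subset I$ is \textbf{balanced in $I$} if $-\sum_{j\in T}v_j\in K_{I\setminus T}$.
\end{defn}

For $x\in X$, the maximum of $y\cdot x$ over $y\in Z_I$, and also over $y\in K_I$, equals $\sum_{j\in I}\sigma(v_j\cdot x)$. Hence $N$ is dominated whenever $Z_N\subset K_{[n]\setminus N}$. Every subset $T'$ of a balanced set $T$ is balanced, since
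\[
-\sum_{j\in T'}v_j=-\sum_{j\in T}v_j+\sum_{j\in T\setminus T'}v_j\in K_{I\setminus T'}.
\]

\begin{defn}
A probability measure $\nu$ on $\R^d$ is \textbf{admissible} if it is invariant under changing the sign of any coordinate and gives mass zero to every affine hyperplane.
\end{defn}

A family $\mathcal T$ of subsets of a finite set $J$ \emph{shatters} $N\subset J$ if every subset of $N$ has the form $T\cap N$ with $T\in\mathcal T$.

\begin{lem}[\cite{Pajor}]\label{lem:pajor}
The family $\mathcal T$ shatters at least $|\mathcal T|$ subsets of $J$.
\end{lem}

We also need a consequence of the concentration theorem of Boucheron, Lugosi and Massart for self-bounding functions.

\begin{lem}\label{lem:hereditary}
Let $\xi_1,\ldots,\xi_k$ be independent random variables. Let $\mathcal N$ be a random family of subsets of $[k]$ that contains $\emptyset$ and is closed under taking subsets. Suppose that each event $\{N\in\mathcal N\}$ is determined by $(\xi_j)_{j\in N}$. Then
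\[\E\big[|\mathcal N|^{-1}\big]\le\big(\E|\mathcal N|\big)^{-1/2}.\]
\end{lem}

\begin{proof}
Put $H=\log_2|\mathcal N|$ and $H_i=\log_2|\{N\in\mathcal N\ |\ i\notin N\}|$. Then $H_i$ does not depend on $\xi_i$. The family counted by $H_i$ is the image of $\mathcal N$ under $N\mapsto N\setminus\{i\}$, so $0\le H-H_i\le1$. Han's inequality \cite[Theorem 4.1]{BLM}, applied to a uniform element of $\mathcal N$, gives $(k-1)H\le\sum_iH_i$. That is, $\sum_i(H-H_i)\le H$. For a nonnegative function with these properties, \cite[Theorem 6.12]{BLM} states that
\[\ln\E e^{\lambda H}\le(e^\lambda-1)\E H\qquad\text{for all }\lambda\in\R.\]
Taking $\lambda=\pm\ln2$ gives $\ln\E|\mathcal N|\le\E H$ and $\ln\E[|\mathcal N|^{-1}]\le-\frac12\E H$.
\end{proof}

\subsection{Neural networks and stably unactivated neurons}
Layer $\ell$ has an $n_\ell\times n_{\ell-1}$ weight matrix $W_\ell$, with rows $W_{\ell,j}$, and a bias vector $b_\ell$. The layer maps are $F_\ell(x)=\sigma(W_\ell x+b_\ell)$ for $\ell<L$, and $F_L(x)=W_Lx+b_L$. The network function is $F^\theta=F_L\circ\cdots\circ F_1$.

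\begin{defn}
A hidden neuron in layer $\ell+1$, with weights $a\in\R^{n_\ell}$ and bias $\beta$, is \textbf{unactivated} at $\theta$ if $a\cdot h+\beta\le0$ for every $h$ in the image of $F_\ell\circ\cdots\circ F_1$. It is \textbf{stably unactivated} if it is unactivated at all parameters in a neighborhood of $\theta$.
\end{defn}

\begin{remark}\label{rem:generic}
Under a symmetric initialization, a nonzero polynomial in $\theta$ is almost surely nonzero. This follows from Fubini's theorem, since the laws have no atoms. The parameters at which a given neuron is unactivated form a semialgebraic set, and its boundary lies in the zero set of a nonzero polynomial. So, almost surely, every unactivated neuron is stably unactivated. We use this without further comment.
\end{remark}

A point $x$ is \emph{parametrically smooth} for $\theta$ if $(\theta',x')\mapsto F^{\theta'}(x')$ is smooth near $(\theta,x)$. Each $\dot\theta\in\R^D$ gives a directional derivative $\dot F$, which is a continuous function on the set of such points. The functional dimension $\df(\theta)$ is the rank of the linear map $\dot\theta\mapsto\dot F$. Equivalently, it is the largest rank obtained by evaluating $\dot F$ at finitely many of these points \cite{GLMW}.

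\section{Supporting lemmas on hyperplanes}\label{sec:lemmas}

\subsection{Faces of the orthant in the image of a layer}
Let $z(x)=Wx+b$, where $W$ is an $n\times d$ matrix with rows $W_j$.

\begin{defn}
The map $z$ \textbf{covers} $I\subset[n]$ on $X$ if, for every $y\in\R^I$, there is $x\in X$ with $z_j(x)=y_j$ for $j\in I$ and $z_j(x)<0$ for $j\notin I$.
\end{defn}

In this case $\sigma(z(X))$ contains the closed face of $\R^n_{\ge0}$ spanned by the coordinates in $I$.

\begin{lem}\label{lem:cover}
Let the entries of $W$ be i.i.d., symmetric and without atoms, and let $|I|=i<d$. The probability that $z$ does not cover $I$ on $X$ is at most $\pi(n,d-i)$ in the free case, and at most $\pi(n+d-i-1,d-i)$ in the orthant case.
\end{lem}

\begin{proof}
Almost surely every square submatrix of $W$ is nonsingular. Thus the equations $z_j(x)=y_j$, $j\in I$, have a solution $x_0$, and $V=\{x\ |\ W_j\cdot x=0\text{ for }j\in I\}$ has dimension $d-i$. Suppose that some $x^*\in V$ lies in the interior of $X$ and has $W_j\cdot x^*<0$ for all $j\notin I$. Then $x_0+\lambda x^*$ is the required point when $\lambda$ is large.

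The conditions on $x^*$ are $m=n-i+\omega$ strict linear inequalities on $V$. If $m=0$, take $x^*=0$. Otherwise the corresponding functionals satisfy the hypothesis of Lemma \ref{lem:wendel}. Changing the signs of rows and columns of $W$ preserves its law, so all $2^m$ choices of directions for these inequalities are feasible with the same probability. Therefore $x^*$ fails to exist with probability $\pi(m-1,d-i)$, which gives both bounds.
\end{proof}

\subsection{Large balanced sets}
The next lemma is the first step beyond Wendel's theorem. It produces a nonnegative dependence among random vectors in which many coefficients equal the largest one.

\begin{lem}\label{lem:balanced}
Let $v_1,\ldots,v_n\in\R^d$ be i.i.d.\ with an admissible law, and suppose that $m=n+\omega\ge d$. For every integer $r\ge1$,
\[
\P\big(\text{no set of size at least $r$ is balanced in }[n]\big)\le2^{-m}\binom m{\le d}\binom n{\le r-1}.
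\]
\end{lem}

\begin{proof}
Put $u_j=v_j$ for $j\le n$. In the orthant case also put $u_{n+i}=-e_i$ for $i\in[d]$, where $e_i$ is the standard basis vector. Almost surely the following two statements hold.
\begin{itemize}
\item[(i)] Any $d$ of the vectors $u_1,\ldots,u_m$ are linearly independent.
\item[(ii)] If $\emptyset\ne T\subset[n]$, then no sum $\sum_{j\in T}\pm u_j$ lies in the span of $d-1$ or fewer of the vectors $u_j$ with $j\notin T$.
\end{itemize}
Fix such a sample. For $\delta\in\{\pm1\}^m$, call $T\subset[n]$ \emph{$\delta$-balanced} if $\sum_{j=1}^mt_j\delta_ju_j=0$ for some $t_j\ge0$ with $t_j\le1$ for $j\le n$ and $t_j=1$ for $j\in T$. Call $\delta$ \emph{bad} if every $\delta$-balanced set has fewer than $r$ elements. We will count the bad $\delta$.

By (i), we can choose numbers $s_j$ so that the hyperplanes $H_j=\{x\ |\ u_j\cdot x=s_j\}$ form a generic arrangement. This choice does not depend on $\delta$. We regard $\delta$ as a coorientation of the arrangement, write $\phi_j(x)=\delta_j(u_j\cdot x-s_j)$, and consider the problem
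\[
\text{minimize }\ \sum_{j\le n}\sigma(\phi_j(x))\qquad\text{subject to }\ \phi_j(x)\le0\ \text{ for all }j>n.
\]
The feasible set is $\R^d$ or a translated orthant, so it is a nonempty union of closed regions. Each closed region is a polyhedron containing no line, and the objective is affine and nonnegative on it. Hence the minimum is attained at a vertex $x_B=\bigcap_{j\in B}H_j$, where $|B|=d$. No other hyperplane contains $x_B$. Let $T=\{j\le n\ |\ \phi_j(x_B)>0\}$. The optimality condition for this convex problem is
\begin{equation}\label{eqn:kkt}
\sum_{j\in T}\delta_ju_j+\sum_{j\in B}t_j\delta_ju_j=0,
\end{equation}
for some $t_j\ge0$ with $t_j\le1$ when $j\le n$. So $T$ is $\delta$-balanced, and $|T|\le r-1$ if $\delta$ is bad.

Suppose that $T=\emptyset$. Then $\phi_j(x_B)\le0$ for all $j$, and by (i) there is a nearby point at which all $\phi_j$ are negative. The region containing that point determines $\delta$. This case therefore accounts for at most $\binom m{\le d}$ coorientations.

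Suppose that $T\ne\emptyset$. We claim that the pair $(B,T)$ determines $\delta$. For $j\notin B$, the nonzero number $u_j\cdot x_B-s_j$ is determined by $B$, and the sign of $\phi_j(x_B)$ is determined by $T$. This gives $\delta_j$, and hence the first sum in (\ref{eqn:kkt}). The numbers $t_j\delta_j$, $j\in B$, are the coordinates of its negative in the basis $(u_j)_{j\in B}$. By (ii) they are nonzero, so their signs give the remaining $\delta_j$.

The number of bad $\delta$ is thus at most
\[
\binom m{\le d}+\binom md\left(\binom n{\le r-1}-1\right)\le\binom m{\le d}\binom n{\le r-1}.
\]

Finally, fix $\delta$ and let the sample vary. Let $\Delta$ be the diagonal matrix with entries $\delta_{n+1},\ldots,\delta_{n+d}$ in the orthant case, and the identity in the free case. Applying $\Delta$ to the defining equation shows that $T$ is $\delta$-balanced exactly when it is balanced for the vectors $\delta_j\Delta v_j$, $j\le n$. These have the same joint law as the $v_j$. So each $\delta$ is bad with the probability in the statement, and averaging over $\delta$ proves the lemma.
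\end{proof}

\section{Proof of the Main Results}\label{sec:proof-main}

We begin below the threshold. As observed in \cite{BCM}, if the image of the first $\ell$ layers contains every closed coordinate half-axis, then a neuron in layer $\ell+1$ is unactivated exactly when its weights and bias are all nonpositive. In that case $p_\ell=2^{-n_\ell-1}$.

\begin{proof}[\textbf{Proof of Theorems \ref{thm:main}(a) and \ref{thm:deep}(a)}]
Let $n_1\le(2-\eps)n_0$. By Lemma \ref{lem:cover} and (\ref{eqn:binomial}), for large $n_0$,
\begin{equation}\label{eqn:pairs}
\begin{split}
\P\big(\text{the first layer fails to cover some $I$ with }|I|\le2\big)
&\le(n_1+1)^2\,\pi(n_1,n_0-2)\\
&\le(2n_0+1)^2e^{-(\eps n_0/2-2)^2/n_0}\\
&\le e^{-cn_0}.
\end{split}
\end{equation}
Covering the singletons puts all half-axes in the image, which proves Theorem \ref{thm:main}(a).

Under the hypotheses of Theorem \ref{thm:deep}(a), $W_1$ almost surely has rank $n_1$, so $F_1$ maps onto $\R^{n_1}_{\ge0}$. For $2\le k<\ell$, apply the orthant case of Lemma \ref{lem:cover} with $I=[n_k]$. It shows that $F_k$ maps $\R^{n_{k-1}}_{\ge0}$ onto $\R^{n_k}_{\ge0}$, except with probability at most
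\[\pi(n_{k-1}-1,\,n_{k-1}-n_k)\le e^{-2\eps^2n_{k-1}}.\]
Layer $\ell$ covers all singletons on $\R^{n_{\ell-1}}_{\ge0}$, except with probability at most
\[n_\ell\,\pi(n_\ell+n_{\ell-1}-2,\,n_{\ell-1}-1)\le n_{\ell-1}e^{-\eps^2n_{\ell-1}/4}.\]
Since $n_{k-1}\ge2^{\ell-k}n_{\ell-1}$, these errors sum to at most $e^{-cn_{\ell-1}}$, with $c$ independent of $\ell$.
\end{proof}

Above the threshold we need the following key lemma, which we prove in Section \ref{sec:key}.

\begin{lem}\label{lem:key}
For every $\eps\in(0,1)$ there are $c'>0$ and $n'_*$ with the following property. Let $v_1,\ldots,v_n\in\R^d$ be i.i.d.\ with an admissible law $\nu$, where $n\ge n'_*$ and
\[n+\omega\ge(2+\eps)d.\]
Then, with probability at least $1-e^{-c'n}$, there are at least $e^{c'n}$ sets $N\subset[n]$ such that $Z_N\subset K_{[n]\setminus N}$. In particular, there are at least $e^{c'n}$ dominated sets.
\end{lem}

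By (\ref{eqn:binomial}), some of these sets have size proportional to $n$. In the free case the lemma therefore says that a fixed fraction of the $(2+\eps)d$ segments generates a zonotope contained in the zonotope of the rest. With $(2-\eps)d$ segments, Lemma \ref{lem:wendel} shows that with high probability not even one of them lies in the cone spanned by the rest.

\begin{proof}[\textbf{Proof of Theorems \ref{thm:main}(b) and \ref{thm:deep}(b)}]
Let the given neuron in layer $\ell+1$ have weights $a$ and bias $\beta$. Put $n=n_\ell$, $d=n_{\ell-1}+1$ and
\[v_j=|a_j|\,(W_{\ell,j},b_{\ell,j})\in\R^d.\]
These vectors are i.i.d. Their law is admissible because, given $|a_j|$, the coordinates of $v_j$ are independent, symmetric and without atoms. Use the free case if $\ell=1$ and the orthant case if $\ell\ge2$. In both cases $n+\omega\ge(2+\eps/2)d$ once $n_*$ is large.

If $y$ is an input to layer $\ell$, then $x=(y,1)$ lies in $X$, and the pre-activation of our neuron is
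\[\beta+\sum_{j=1}^n\operatorname{sign}(a_j)\,\sigma(v_j\cdot x).\]
So the neuron is unactivated if $\beta<0$ and $\{j\ |\ a_j>0\}$ is dominated. The signs of $(a,\beta)$ are uniform, and they are independent of the $|a_j|$ and of the first $\ell$ layers. If $Y$ denotes the number of dominated sets, it follows that
\[p_\ell\ge2^{-n-1}\,\E\big[Y\ \big|\ \text{layers }1,\ldots,\ell\big].\]
Apply Lemma \ref{lem:key} with $\eps/2$. By Markov's inequality, with probability at least $1-2e^{-c'n}$ the conditional probability that $Y\ge e^{c'n}$ is at least $\frac12$. Then $p_\ell\ge2^{-n-2}e^{c'n}$, which proves both statements.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:fundim}}]
Write $z=W_1x+b_1$ and $h=\sigma(z)$. Let $g_k=w_k\cdot h+\beta_k$ be the pre-activation of neuron $k$ in the second layer, and let $c_k$ be column $k$ of $W_3$. Thus $F^\theta=b_3+\sum_k\sigma(g_k)c_k$.

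By (\ref{eqn:pairs}), outside an event of the stated probability the first layer covers every pair $\{i,j\}$ and some $w_k$ has at least two positive entries. By Remark \ref{rem:generic} we may also assume the following:
\begin{itemize}
\item all square submatrices of $W_1$, of $(W_2\,|\,b_2)$ and of $W_3$ are nonsingular;
\item $\sum_{k\in P}w_{kj}c_k\ne0$ for every $j$ and every nonempty $P\subset[n_2]$;
\item no $g_k$ vanishes on an open subset of $\R^{n_0}$.
\end{itemize}
The set $U$ of inputs at which no $z_j$ and no $g_k$ vanishes is then dense, and its points are parametrically smooth. So $\df(\theta)$ is the codimension of the space of those $\dot\theta$ for which $\dot F=0$ on $U$. On $U$ we have
\[
\dot F=\dot b_3+\sum_{k:\,g_k>0}(g_k\dot c_k+\dot g_kc_k),
\qquad
\dot g_k=\dot w_k\cdot h+\dot\beta_k+\sum_{j:\,z_j>0}w_{kj}\dot z_j.
\]

Suppose that $\dot F=0$, and fix $j\in[n_1]$. Choose $i\ne j$ such that $P=\{k\ |\ w_{ki}>0\}$ is nonempty. Since $\{i,j\}$ is covered, there is an input at which $z_j=0$, $z_i$ is as large as we like, and the other coordinates of $z$ are negative. Near this input, $g_k>0$ for $k\in P$ and $g_k<0$ for $k\notin P$. There $\dot F$ jumps across $\{z_j=0\}$ by $\dot z_j\sum_{k\in P}w_{kj}c_k$. Hence the affine function $\dot z_j$ vanishes on this hyperplane, so it is a multiple of $z_j$.

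The direction given by $\dot z_j=z_j$ and $\dot w_{kj}=-w_{kj}$ for all $k$ rescales neuron $j$, and it has $\dot F=0$. The kernel is therefore the direct sum of these $n_1$ directions and its subspace on which $\dot z=0$. Consequently $\df(\theta)=n_0n_1+R$, where $R$ is the rank of $\dot\theta\mapsto\dot F$ on the parameters of the last two layers.

Now let $\dot z=0$. Then $\psi_k=g_k\dot c_k+\dot g_kc_k$ is an affine function of $h\in\R^{n_1}$. Call neuron $k$ \emph{mixed} if $(w_k,\beta_k)$ has entries of both signs, and let $A$ be the set of the $q_+$ neurons with all entries positive. We claim that $\dot F=0$ if and only if
\begin{equation}\label{eqn:kernel}
\psi_k\equiv0\ \text{ for each mixed }k,\qquad\text{and}\qquad\dot b_3+\sum_{k\in A}\psi_k\equiv0.
\end{equation}
These conditions suffice, because the neurons in $A$ are always active and the $q_-$ negative neurons never are.

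Conversely, suppose that $\dot F=0$. Since all pairs are covered, $\dot b_3+\sum_{k:\,g_k>0}\psi_k$ vanishes on the open positive quadrant of each coordinate plane in $\R^{n_1}$, away from the lines $\{g_k=0\}$. Let $k$ be mixed, and choose $i$ with $w_{ki}\beta_k<0$. For each $j\ne i$, the line $\{g_k=0\}$ in the $(i,j)$-plane meets the open quadrant, and it differs from the lines of the other neurons. Comparing its two sides shows that $\psi_k$ vanishes on that plane. These planes affinely span $\R^{n_1}$, so $\psi_k\equiv0$. The remaining affine function $\dot b_3+\sum_{k\in A}\psi_k$ then vanishes on every coordinate plane, which proves (\ref{eqn:kernel}).

It remains to count the conditions in (\ref{eqn:kernel}), which involve disjoint sets of variables. The coefficient matrix of $\psi_k$ is the derivative of the rank one $n_3\times(n_1+1)$ matrix $c_k(w_k,\beta_k)$. So each of the $n_2-q_--q_+$ mixed neurons imposes $n_1+n_3$ independent conditions. In the last equation, the constant term imposes $n_3$ conditions, which determine $\dot b_3$. Its linear part is the derivative of $\sum_{k\in A}c_kw_k$, the product of an $n_3\times q_+$ matrix and a $q_+\times n_1$ matrix, both of full rank. The derivative of matrix multiplication at such a pair has rank $\rho(n_1+n_3-\rho)$. Adding these numbers gives $R$ and proves (\ref{eqn:fundim}).
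\end{proof}

\begin{remark}\label{rem:sharp}
Let $n_1\ge(2+\eps)n_0$ and $n_2=\lceil2^{(1-c/2)n_1}\rceil$, with $c$ as in Theorem \ref{thm:main}. With probability tending to $1$ we have $q_-=q_+=0$, so the right side of (\ref{eqn:fundim}) equals the bound (\ref{eqn:upper}). But with probability tending to $1$ we also have $n_2p_1\ge2^{cn_1/2}$, and the network has stably unactivated neurons. So (\ref{eqn:fundim}) fails above the threshold.
\end{remark}

\section{Proof of Lemma \ref{lem:key}}\label{sec:key}

A balanced set places a single subset sum in the set $K_I$ built from the other vectors, whereas Lemma \ref{lem:key} requires a whole zonotope. We pass from one to the other by shattering. This introduces a minus sign, which we remove by testing $K_I$ against independent vectors.

\subsection{Choice of constants}
Choose $\gamma\in(0,\frac12)$ with $\mathrm h(\gamma)\le\eps^2/200$. Then also $\gamma\le\eps^2/200$. Put
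\[
\kappa=\gamma/2,\qquad r=\lceil\gamma n\rceil,\qquad k=\lfloor\kappa n\rfloor,\qquad\eta=e^{-\eps^2n/200},\qquad M=(1+\kappa)^{k/2}.
\]
Fix $I\subset[n]$ with $|I|\ge n-2k$, and let $m=|I|+\omega$. Then $m\ge n/2$ and
\[m\ge(1-\gamma)(n+\omega)\ge(2+\eps/2)d,\]
so $d\le m/2-\eps m/10$. By (\ref{eqn:binomial}), $2^{-m}\binom m{\le d}\le e^{-\eps^2n/100}$ and $\binom n{\le r-1}\le e^{\eps^2n/200}$. Lemma \ref{lem:balanced} shows that, with probability at least $1-\eta$, some set of size at least $r$ is balanced in $I$.

All subsets of that set are balanced. Since $k\le r/2$, we have $\binom rs/\binom{|I|}s\ge(r/2n)^s\ge\kappa^s$ for $0\le s\le k$. Thus, for each such $I$ and $s$,
\begin{equation}\label{eqn:many-balanced}
\P\left(\text{at least $\kappa^s\tbinom{|I|}s$ sets of size $s$ are balanced in }I\right)\ge1-\eta.
\end{equation}

\subsection{From subset sums to zonotopes}
Let $v'_1,\ldots,v'_k$ be new independent vectors with law $\nu$. For a fixed closed convex set $K$ that contains the origin, define
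\[
R_s(K)=\P\Big(\sum_{i=1}^s[0,v'_i]\subset K\Big),\qquad G(K)=\sum_{s=0}^k\binom ksR_s(K),
\]
where $R_0(K)=1$. Both functions increase with $K$. Let $S=[n-k]$, and let $\mathcal B$ be the event $\{G(K_S)\le M\}$. We will prove that
\begin{equation}\label{eqn:B}
\P(\mathcal B)\le\eta+\frac{k+1}M.
\end{equation}
To do so, fix $J\subset S$ with $|J|=k$, and consider the random family
\[
\mathcal T=\Big\{T\subset J\ \Big|\ -\sum_{j\in T}v_j\in K_{S\setminus J}\Big\}.
\]
We estimate $\E[\mathbf 1_{\mathcal B}|\mathcal T|]$ from both sides.

For the lower bound, fix $T\subset J$ with $|T|=s$, and put $I=(S\setminus J)\cup T$. Then $T\in\mathcal T$ exactly when $T$ is balanced in $I$. Permuting the vectors indexed by $I$ preserves their joint law and the event $\mathcal B$. By (\ref{eqn:many-balanced}),
\[
\P(\mathcal B\cap\{T\in\mathcal T\})
=\binom{|I|}s^{-1}\E\big[\mathbf 1_{\mathcal B}\cdot\#\{\text{sets of size $s$ balanced in }I\}\big]
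\ge\kappa^s\big(\P(\mathcal B)-\eta\big).
\]
Summing over $T$ gives
\begin{equation}\label{eqn:T-lower}
\E\big[\mathbf 1_{\mathcal B}|\mathcal T|\big]\ge(1+\kappa)^k\big(\P(\mathcal B)-\eta\big)=M^2\big(\P(\mathcal B)-\eta\big).
\end{equation}

For the upper bound, suppose that $\mathcal T$ shatters $N\subset J$. Given $A\subset N$, choose $T\in\mathcal T$ with $T\cap N=A$. Then
\[
-\sum_{j\in A}v_j=-\sum_{j\in T}v_j+\sum_{j\in T\setminus N}v_j\ \in\ K_{S\setminus J}+Z_{J\setminus N}=K_{S\setminus N}.
\]
By convexity, $-Z_N\subset K_{S\setminus N}$. So Lemma \ref{lem:pajor} gives
\[|\mathcal T|\le\#\{N\subset J\ |\ -Z_N\subset K_{S\setminus N}\}.\]
Fix $N\subset J$ with $|N|=s$. The vectors $-v_j$, $j\in N$, are i.i.d.\ with law $\nu$, and they are independent of $K_{S\setminus N}$. On $\mathcal B$ we have $\binom ksR_s(K_{S\setminus N})\le G(K_S)\le M$. Hence
\[
\P\big(\mathcal B\cap\{-Z_N\subset K_{S\setminus N}\}\big)
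\le\E\Big[R_s(K_{S\setminus N})\,\mathbf 1\big\{\tbinom ksR_s(K_{S\setminus N})\le M\big\}\Big]
\le M\Big/\binom ks.
\]
Summing over $N$ gives $\E[\mathbf 1_{\mathcal B}|\mathcal T|]\le(k+1)M$. Together with (\ref{eqn:T-lower}), this proves (\ref{eqn:B}).

\subsection{The remaining vectors}
Condition on $(v_j)_{j\in S}$, and assume that $\mathcal B$ does not occur. The $k$ vectors with indices outside $S$ are still i.i.d.\ with law $\nu$. The family
\[\mathcal N=\{N\subset[n]\setminus S\ |\ Z_N\subset K_S\}\]
satisfies the hypotheses of Lemma \ref{lem:hereditary}, and $\E|\mathcal N|=G(K_S)>M$. Therefore $\E[|\mathcal N|^{-1}]\le M^{-1/2}$, and Markov's inequality gives $\P(|\mathcal N|\le M^{1/4})\le M^{-1/4}$.

Every $N\in\mathcal N$ satisfies $Z_N\subset K_S\subset K_{[n]\setminus N}$. So there are at least $M^{1/4}$ such sets, except with probability at most
\[\eta+\frac{k+1}M+M^{-1/4}.\]
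Since $\ln M=\frac12\lfloor\kappa n\rfloor\ln(1+\kappa)$ and $\kappa$ depends only on $\eps$, this proves Lemma \ref{lem:key}. \qed

\section{Other architectures}\label{sec:other}

Theorem \ref{thm:main} locates the transition, but it does not identify the exponential rate of $p_1$ above it. In this section we show that, for Gaussian weights, this rate is not monotone in the width. We then turn to the mean of $p_1$.

\subsection{Wide Gaussian layers}
The tools used here (nets, Bernstein's inequality, the Sudakov--Fernique inequality and Gaussian concentration) can all be found in \cite{Vershynin}.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:nonmonotone}}]
The first bound follows from Theorem \ref{thm:main}(a), since $2^{1.95}>3.8$.

For the second, put $n=n_1$ and $d=n_0+1$, and let $W=(W_1\,|\,b_1)$ have rows $w_j$. Rescaling a layer by a positive number does not affect the event used below, so we may take all entries to be standard Gaussian. We write $\|\cdot\|$ for the Euclidean norm and $|Wx|$ for the coordinatewise absolute value. Let $\Gamma$ be the standard Gaussian measure on $\R^n$, and let
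\[
\mathcal A=\{a\in\R^n\ |\ a\cdot(|Wx|+Wx)\le0\text{ for all unit vectors }x\}.
\]
Weights in $\mathcal A$ and a negative bias give an unactivated neuron, so $p_1\ge\frac12\Gamma(\mathcal A)$.

Let $\tau>0$ be a small absolute constant. For unit vectors $x$ and $y$, the averages
\[
\frac1n\sum_j(w_j\cdot x)^2,\qquad\frac1n\sum_j2\sigma(w_j\cdot x),\qquad\frac1n\sum_j(w_j\cdot y)\,|w_j\cdot x|
\]
have means $1$, $\sqrt{2/\pi}$ and $0$, and their summands are uniformly subexponential. If $n/d$ exceeds a constant depending on $\tau$, then with probability at least $1-e^{-d}$ all three are within $\tau$ of their means for all $x$ and $y$. For the first average this is the standard estimate on singular values. That estimate bounds the Lipschitz constants of the other two averages, so they are controlled by Bernstein's inequality on a net. Fix such a $W$, and let $\Pi$ be the orthogonal projection onto its range. The first and third estimates give $\big\|\Pi|Wx|\big\|\le2\tau\sqrt n$ for unit $x$.

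Let $g$ have law $\Gamma$, put $u=\sqrt{2.22}$ and $s=0.4$, and let $Q$ be the law of
\[a=-u\sqrt{d/n}\,(1,\ldots,1)+(g-\Pi g)+\sqrt s\,\Pi g.\]
Its relative entropy with respect to $\Gamma$ is
\[\operatorname{KL}(Q\,\|\,\Gamma)=\tfrac d2\,(u^2+s-1-\ln s)<1.27\,d.\]
For a unit vector $x$,
\[
a\cdot(|Wx|+Wx)=-u\sqrt{d/n}\sum_j2\sigma(w_j\cdot x)+Y_x+\sqrt s\,(\Pi g)\cdot|Wx|,
\]
where $Y_x=(g-\Pi g)\cdot|Wx|+\sqrt s\,(\Pi g)\cdot Wx$. The two terms of $Y_x$ are independent, so
\[\E(Y_x-Y_y)^2\le(1+s)(1+\tau)\,n\,\|x-y\|^2,\qquad\E Y_x^2\le(1+s)(1+\tau)\,n.\]
The Sudakov--Fernique inequality gives $\E\sup_xY_x\le\sqrt{(1+s)(1+\tau)nd}$. By Gaussian concentration, with probability tending to $1$ as $d\to\infty$, the supremum exceeds this bound by at most $\tau\sqrt{nd}$, and also $\|\Pi g\|\le2\sqrt d$. On that event,
\[
\sup_x\ a\cdot(|Wx|+Wx)\le\sqrt{nd}\,\Big(-u\big(\sqrt{2/\pi}-\tau\big)+\sqrt{1.4(1+\tau)}+5\tau\Big).
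\]
Since $2u^2/\pi>1.41$, the right side is negative for small $\tau$. Thus $Q(\mathcal A)\to1$, uniformly in $n$ and $W$.

Finally, the entropy inequality $\operatorname{KL}(Q\,\|\,\Gamma)\ge Q(\mathcal A)\ln(1/\Gamma(\mathcal A))-\ln2$ gives $\Gamma(\mathcal A)\ge e^{-(1.27+o(1))d}$. As $\ln3.6>1.28$, the theorem follows.
\end{proof}

In particular, for Gaussian weights and large $n_0$, the width that makes the typical value of $p_1$ smallest lies between $1.9\,n_0$ and $C_0n_0$.

\subsection{The unconditional probability}
Theorem \ref{thm:main}(b) implies that $\E p_1$ is also exponentially larger than $2^{-n_1-1}$ when $n_1\ge(2+\eps)n_0$. The last result shows that the formula $\E p_1=2^{-n_1-1}$ of \cite{BCM} stays asymptotically correct on a linear range of widths beyond $n_0$. It also shows that rare first layers can dominate the mean well before $2n_0$, so the conditioning in Theorem \ref{thm:main} is needed.

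\begin{prop}\label{prop:mean}
Parts (a) and (b) hold for every symmetric initialization.
\begin{itemize}
\item[(a)] If $n_1\le1.2\,n_0$, then $1\le2^{n_1+1}\,\E p_1\le1+2e^{-n_1/20}$.
\item[(b)] For all widths, $\E p_1\le3e^{-c_0\min\{n_0,n_1\}}$, where $c_0>0$ is an absolute constant.
\item[(c)] If $n_1\ge\frac43n_0+4$, then for every $\mu_1$ there is a $\mu_2$ such that $\E p_1\ge3^{-n_0-O(\log n_0)}$. For $n_1\ge1.6\,n_0$, this is exponentially larger than $2^{-n_1-1}$.
\end{itemize}
\end{prop}

\begin{proof}
Let the neuron have weights $a$ and bias $\beta$.

(a) Condition on $(a,\beta)$. Suppose that some entry is positive, and let $P=\{k\ |\ a_k<0\}$. If some $a_j$ is positive, the neuron is active far along any direction $x$ with $W_{1,j}\cdot x>0$ and $W_{1,k}\cdot x<0$ for all $k\in P$. If only $\beta$ is positive, it is active far along any direction $x$ with $W_1x<0$. In either case, Lemma \ref{lem:wendel} shows that such a direction exists except with probability at most $\pi(|P|,n_0)$. Averaging over $P$ gives
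\[
\E p_1-2^{-n_1-1}\le\P\big(\Bin(n_1,\tfrac14)\ge n_0\big)\le4^{-n_1}\,3^{n_1/6}\binom{n_1}{\le n_1/6},
\]
because $n_1-n_0\le n_1/6$. Now use (\ref{eqn:binomial}) and $\mathrm h(\frac16)+\frac16\ln3<\ln2-\frac1{20}$.

(b) Write $a_j=\alpha_j|a_j|$, and multiply row $j$ of $W_1$ by a new uniform sign $\delta_j$, which does not change its law. Condition on $|a|$ and on the original $W_1$. Let $V\subset\R^{n_1}$ be the range of $x\mapsto(|a_j|W_{1,j}\cdot x)_j$, which has dimension $m=\min\{n_0,n_1\}$. The signs $\zeta_j=\alpha_j\delta_j$ are uniform and independent of $\alpha$. If the neuron is unactivated, then sending the input to infinity along a ray gives
\[\sum_j\alpha_j|y_j|+\zeta\cdot y\le0\qquad\text{for all }y\in V.\]
Take $y$ to be the orthogonal projection of $\zeta$ onto $V$, so that $\zeta\cdot y=\|y\|^2$. Given $\zeta$, Hoeffding's inequality bounds the probability of this inequality by $e^{-\|y\|^2/2}$. The Hanson--Wright inequality \cite[Theorem 6.2.1]{Vershynin} gives $\P(\|y\|^2\le m/2)\le2e^{-c_0m}$ for an absolute constant $c_0\in(0,\frac14)$. This proves (b).

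(c) Put $d=n_0+1$ and $t=\lceil4d/3\rceil+1\le n_1$, and let $w_j\in\R^d$ be the rows of $(W_1\,|\,b_1)$. Take $\mu_2$ to be the law of $\pm e^{\lambda U}$, with $U$ uniform on $[0,1]$. Let $S$ index the $t$ largest $|a_j|$. By Lemma \ref{lem:wendel} and general position, the rows in $S$ positively span $\R^d$ with probability $\pi(t-1,d)\ge2^{-t+1}\binom{t-1}d$. In that case there is a finite $\Lambda$, depending only on the rows and on $S$, such that
\[\sum_{j\notin S}\sigma(w_j\cdot x)\le\Lambda\sum_{j\in S}\sigma(w_j\cdot x)\qquad\text{for all }x.\]
As $\lambda\to\infty$, almost surely every $|a_j|$ with $j\in S$ eventually exceeds $\Lambda$ times every $|a_j|$ with $j\notin S$. The neuron is then unactivated if $\beta$ and the weights in $S$ are negative. By Fatou's lemma and Stirling's formula,
\[\liminf_{\lambda\to\infty}\E p_1\ge4^{-t}\binom{t-1}d=3^{-n_0-O(\log n_0)}.\]
The final assertion holds because $2^{1.6}>3$.
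\end{proof}

\end{document}
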